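\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bad}{\mathbf{1}_{\mathrm{bad}}}
\newcommand{\val}{\mathrm{val}}

\title{\LARGE \bf The complexity of linear quadratic regulation of\\
polytopic time-inhomogeneous Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov jump linear systems whose transition matrix follows an unmeasured deterministic sequence in a polytope. The controller observes the state and the mode, and minimizes the worst-case infinite-horizon quadratic cost. We prove that computing the optimal cost, to an accuracy given in binary, is EXPSPACE-complete for scalar systems with stable modes, and EXPTIME-complete when all poles have modulus at most $1/2$. The second lower bound holds for one fixed plant controlled over a lossy channel with two vertex matrices. There is even a single such channel for which the first $d$ digits of the optimal cost cannot be computed in time polynomial in $d$. For planar single-input systems that are stable under arbitrary switching, approximating the cost within a nearly exponential factor is EXPSPACE-hard, and so is finding the first input of a controller with such a guarantee. These results rule out polynomial-time algorithms without any complexity conjecture. They also show that finitely many Riccati equations or linear matrix inequalities with rational coefficients cannot give the optimal cost in general.
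\end{abstract}

\section{INTRODUCTION}
When the transition probability matrix (TPM) of a Markov jump linear system (MJLS) is known, the linear quadratic regulator comes from one set of coupled algebraic Riccati equations (CAREs) \cite{costa}. In applications such as control over wireless links, the TPM drifts and cannot be measured. The polytopic time-inhomogeneous (PTI) model describes this situation by letting the TPM vary arbitrarily in a known polytope.

Mean square stability of a PTI MJLS is governed by a joint spectral radius and is NP-hard to decide \cite{stab}; see also \cite{lutz}. Finite-horizon control was studied in \cite{finite}. Zacchia Lun, Abate and D'Innocenzo \cite{source} then sought an analytical and efficiently computable infinite-horizon regulator, and proposed to obtain it from one set of CAREs per vertex. The example in Section~\ref{sec:example} shows that this formula can underestimate the optimal cost. The question behind it remains: does the problem have any finite description, or any efficient algorithm?

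In this work we answer both parts in the negative, and we determine the exact complexity for scalar systems with stable modes. Computing their optimal cost to a prescribed number of digits is EXPSPACE-complete. If all poles have modulus at most $1/2$, so that short horizons already give accurate answers, it is still EXPTIME-complete. This holds for the plant $x_{k+1}=x_k/2+B_{\theta_k}u_k$ with $B_i\in\{0,1\}$, unit weights and two vertices. For one fixed system of this form, the optimal cost is a real number that is not computable in polynomial time. With a two-dimensional state, even very coarse approximation is EXPSPACE-hard.

The familiar hardness results for uncertain linear systems are of two kinds \cite{survey,vlassis}. NP-hardness excludes efficient algorithms only if $\mathrm{P}\ne\mathrm{NP}$. Undecidability typically concerns an exact threshold, as it does for discounted blind decision processes \cite{madani}, and then does not exclude efficient approximation. Our lower bounds are unconditional and concern approximation for systems whose stability is evident. Provable intractability is known for decentralized decision processes \cite{bernstein}, whereas we have one controller with full state information and a convex cost. The complexity of robust Markov decision processes is studied in \cite{suilen,rmdp}, and games with a blind player in \cite{halfblind}.

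Our reductions use the control input as a bet on the next mode transition. A worst-case distribution of TPM sequences must make certain bits unpredictable from what the modes reveal, and such requirements can enforce long computations. Several tools are borrowed. We use interactive proofs and arithmetization \cite{shamir,shen}. The test in Section~\ref{sec:test} adapts the curve technique of refereed games \cite{fk}, and is close in spirit to no-signaling proofs \cite{krr} and their use for linear programming \cite{krregev}. Checking equality of strings by a squared difference, and simulating signed matrices by stochastic ones, are standard for probabilistic automata \cite{bc,turakainen}. The upper bounds combine multiplicative weights \cite{fs} with parallel computation, as in \cite{jw}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:space} and~\ref{sec:time} prove the space and time lower bounds. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusions} lists what remains open.

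\subsection{Notation}
EXPTIME and EXPSPACE are the classes of languages decidable in time, respectively space, $2^{\mathrm{poly}}$ of the input length. They strictly contain P and PSPACE, respectively \cite{ab}. Hardness refers to polynomial-time reductions. For a word $w=w_0w_1\cdots$ we write $w_{<t}=w_0\cdots w_{t-1}$. A bit $b$ is identified with the sign $2b-1$ when convenient. The indicator of an event $E$ is $\mathbf{1}_E$.

\section{PROBLEM STATEMENT}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad \theta_k\in\{1,\dots,N\},
\end{equation}
with given $(x_0,\theta_0)$ and weights $Q_i\succeq0$, $R_i\succ0$. It is \emph{scalar} if both $x_k$ and $u_k$ are real numbers.

\subsection{Polytopic time-inhomogeneous model}
\begin{assumption}\label{as:pti}
The mode is a Markov chain with TPM $P(k)=\sum_v\lambda_v(k)P_v$. The $V$ stochastic matrices $P_v$ are known. The sequence of probability vectors $\lambda(k)$ is deterministic, arbitrary and unmeasured.
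\end{assumption}

A controller $u$ chooses $u_k$ as any function of the states and modes up to time $k$. Since $x_0$ is given, we may regard $u_k$ as a function of the history $(\theta_0,\dots,\theta_k)$. Put
\begin{gather*}
J(u,\lambda)=\sum_{k\ge0}\E\big(x_k^TQ_{\theta_k}x_k+u_k^TR_{\theta_k}u_k\big),\\
\J=\inf_u\sup_\lambda J(u,\lambda).
\end{gather*}

We call vertex indices \emph{letters}, and write $J(u,w)$ for the cost when $P(k)=P_{w_k}$. The cost $J(u,\lambda)$ is the mean of $J(u,w)$ over words whose letters are independent with laws $\lambda(k)$. Hence
\begin{equation}\label{eq:words}
\J=\inf_u\sup_wJ(u,w)\ \ge\ \inf_u\E_{w\sim\mu}J(u,w)
\end{equation}
for every probability law $\mu$ on words.

Assumption~\ref{as:pti} is the model of \cite[Assumption~1]{source}, for which the stability criterion of \cite{stab} holds. Letting $\lambda(k)$ react to the realized trajectory, as in a state-by-state dynamic programming recursion, gives a different problem. Our theorems concern Assumption~\ref{as:pti}; Section~\ref{sec:example} compares the two.

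\subsection{The computational problem}
All data are rational and written in binary, and $s$ denotes the total length of the input.

\begin{definition}
In the \emph{cost problem} we are given a system and rationals $\bar J$ and $0<\varepsilon\le1$, with the promise that $|\J-\bar J|\ge\varepsilon$. We must decide whether $\J>\bar J$.
\end{definition}

\begin{definition}
A \emph{lossy channel system} is a scalar system with two vertices $P_0,P_1$ and
\[
A_i=\tfrac12,\quad B_i\in\{0,1\},\quad Q_i=R_i=1,\quad x_0=1 .
\]
Modes with $B_i=1$ are called \emph{delivering}.
\end{definition}

Every system in this paper is exponentially stable under arbitrary switching when $u=0$. It is therefore mean square stabilizable and detectable in the sense of \cite{source}, with zero gains.

\section{UPPER BOUNDS}\label{sec:upper}
We solve a sequence of Riccati equations on the tree of histories. The tree is very large, but the sequence is short in comparison.

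\begin{theorem}\label{th:upper}
For scalar systems with $a=\max_i|A_i|<1$, the cost $\J$ can be computed within $\varepsilon/2$ in space $2^{O(s)}$. If $a\le1/2$, it can be computed within $\varepsilon/2$ in time $2^{O(s^2)}$.
\end{theorem}
\begin{proof}
Choose a positive integer $W=2^{O(s)}$ with
\[
W\ge x_0^2\max_i(Q_i+R_i/B_i^2)/(1-a^2),
\]
where $R_i/B_i^2$ is omitted if $B_i=0$. Choose $T=O(s/(1-a))$ with $Wa^{2T}\le\varepsilon/4$. Let $J_T$ be the cost of the first $T$ steps.

Given positive weights $\mu$ on the $V^T$ words of length $T$, put $\pi(h)=\sum_w\mu(w)\Pr_w(h)$ for each history $h$. Histories with $\pi(h)=0$ never occur and are discarded. By backward induction, the $\mu$-average of $J_T(u,w)$ is minimized by the feedback $u=K(h)x$ below. Here $X=0$ at time $T$, and $i$ is the last mode of $h$:
\begin{gather*}
Y(h)=\sum_j\frac{\pi(hj)}{\pi(h)}X(hj),\quad
K(h)=\frac{-A_iB_iY(h)}{R_i+B_i^2Y(h)},\\
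X(h)=Q_i+\frac{A_i^2R_iY(h)}{R_i+B_i^2Y(h)} .
\end{gather*}
We have $|A_i+B_iK(h)|\le a$, and $|K(h)|\le1/|B_i|$ if $B_i\ne0$. Thus $|x_k|\le a^k|x_0|$, and the cost is at most $W$ on every path.

Let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon/(16W)$, let $n=TV/\eta^2$, and let $\mu_1\equiv1$. For $r=1,\dots,n$, let $u^r$ be the above response to $\mu_r$. Let $g_r(w)\in[0,1]$ be $J_T(u^r,w)/W$ rounded down to a multiple of $\eta$, and set
\[
\mu_{r+1}(w)=\mu_r(w)(1+\eta g_r(w)).
\]
Let $\bar g_r$ be the $\mu_r$-average of $g_r$. We output $\hat J=\frac Wn\sum_r\bar g_r$.

By \eqref{eq:words}, $\hat J\le\J$. Conversely, comparing one weight with the total weight gives, for every $w$,
\[
\prod_r(1+\eta g_r(w))\le V^T\prod_r(1+\eta\bar g_r).
\]
Since $y-y^2\le\ln(1+y)\le y$ for $y\ge0$, it follows that $\frac Wn\sum_rg_r(w)\le\hat J+2\eta W$. Let $\bar u$ be the average of the $u^r$ as functions of the history, continued by zero from time $T$ on. Convexity gives $J_T(\bar u,w)\le\hat J+3\eta W$, and the remaining cost is at most $Wa^{2T}$. So $\J\le\hat J+\varepsilon/2$.

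It remains to count resources. There are $n=2^{O(s)}$ rounds, and the rounding keeps all weights at $2^{O(s)}$ bits. A round consists of $2^{O(Ts)}$ exact rational operations arranged in depth $O(Ts)$, so all numerators and denominators have $2^{O(Ts)}$ bits. Integer arithmetic has uniform circuits of polynomial size and polylogarithmic depth. The whole computation is therefore a uniform Boolean circuit of size $2^{O(Ts)}$ and depth $n(Ts)^{O(1)}=2^{O(s)}$. Depth-first evaluation takes space $2^{O(s)}$ \cite{borodin}. If $a\le1/2$, then $T=O(s)$ and direct evaluation takes time $2^{O(s^2)}$.
\end{proof}

\section{EXPONENTIAL SPACE}\label{sec:space}
\subsection{One step of an interactive proof}
Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$ \cite{shamir,shen}. Fix $L\in\mathrm{EXPSPACE}$, and apply this to an exponentially padded version of $L$. From an input $\omega$ we obtain, in polynomial time, an integer $\Lambda=2^{\mathrm{poly}(|\omega|)}$ and a one-tape verifier with $\omega$ in its finite control.

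The verifier starts on a blank tape. At each step it receives a public fair coin $c\in\{\pm1\}$ and then a bit from the prover. It halts in fewer than $\Lambda$ steps, after which its configuration repeats. If $\omega\in L$, some prover makes it accept surely. Otherwise no prover makes it accept with probability above $1/2$.

A \emph{configuration} $X$ of length $\ell$ is a word describing $\ell$ tape cells, the head, the state, and a clock marker at position $\kappa(X)\in\{1,\dots,\ell\}$. Let $I_\ell$ be the initial configuration, with $\kappa=1$. We call $Y$ a \emph{$c$-successor} of $X$ in two cases:
\begin{itemize}
\item $\kappa(X)<\ell$, $\kappa(Y)=\kappa(X)+1$, and $Y$ results from one step with coin $c$ and some prover bit, the head staying within the $\ell$ cells;
\item $\kappa(X)=\ell$, $X$ is accepting, and $Y=I_\ell$.
\end{itemize}

A letter consists of three configuration symbols, a flag and two signs. A \emph{block} consists of the following, in order: an ignored letter; $\ell\ge1$ letters, ending with the first raised flag among them, which spell three words $X,Y,Z$; a letter supplying signs $c,\sigma$; and another ignored letter. Every infinite word splits uniquely into blocks, possibly with a last one that never ends.

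A block is \emph{good} if $Y$ is a $c$-successor of $X$, and $Z=X$ when $\sigma=1$, while $Z=Y$ when $\sigma=-1$. Otherwise it is \emph{bad}. A deterministic automaton with $\mathrm{poly}(|\omega|)$ states recognizes good blocks, because it reads $X,Y,Z$ in parallel. We attach three pairs of a \emph{view} and a sign to a block:
\begin{gather*}
(H_1,\sigma_1)=(X,c),\qquad (H_2,\sigma_2)=((X,Y),\sigma),\\
(H_3,\sigma_3)=(Z,\sigma).
\end{gather*}

\begin{lemma}\label{lem:block}
(i) If $\omega\in L$, there is a law on good blocks with $\ell=\Lambda$ such that $\E(\sigma_j\mid H_j)=0$ for $j=1,2,3$.

(ii) If $\omega\notin L$, there are functions $y_j=y_j(H_j)$ such that every finite block satisfies
\begin{equation}\label{eq:bets}
\tfrac12\bad+\sum_j\sigma_jy_j\ge\frac1{216\ell^2},\quad
\sum_jy_j^2\le\frac1{1296\ell^2}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Run the successful prover with coins $c_1,\dots,c_\Lambda$. This gives configurations $X_1,\dots,X_{\Lambda+1}$ with $X_1=X_{\Lambda+1}=I_\Lambda$. Take $(X,Y,c)=(X_i,X_{i+1},c_i)$ for an independent uniform $i\le\Lambda$. Take an independent fair $\sigma$, and choose $Z$ so that the block is good. The first two conditions are immediate. The third holds because $X$ and $Y$ have the same law.

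(ii) Let $\pi(X)$ be the largest probability with which a prover, starting from $X$, has an accepting configuration when the clock first shows $\ell$. Then $\pi(I_\ell)\le1/2$. Put $F(X)=\pi(X)-\kappa(X)/(2\ell)$ for configurations, and $F=0$ for other words. Let $F_c(X)$ be the maximum of $F$ over the $c$-successors of $X$, or $-1$ if there are none. All these values lie in $[-1,1]$, and
\begin{equation}\label{eq:drift}
\tfrac12\big(F_1(X)+F_{-1}(X)\big)\le F(X)-\tfrac1{2\ell}.
\end{equation}
Indeed, for $\kappa(X)<\ell$ this follows from the recursion defining $\pi$. For accepting $X$ with $\kappa(X)=\ell$, it follows from $F(X)=1/2$ and $\pi(I_\ell)\le1/2$. In all other cases the left side is $-1$ and $F(X)\ge-1/2$.

Define $f_1=\frac12(F_1(X)-F_{-1}(X))$, $f_2=-F(X)-F(Y)$ and $f_3=2F(Z)$. On a good block,
\[
\sigma(f_2+f_3)=F(X)-F(Y)\ge F(X)-F_c(X),
\]
so \eqref{eq:drift} gives $\sum_j\sigma_jf_j\ge1/(2\ell)$. On any block this sum is at least $-5$. Hence $6\cdot\bad+\sum_j\sigma_jf_j\ge1/(2\ell)$ always, and $\sum_jf_j^2\le9$. Each view determines $\ell$, so we may take $y_j=f_j/(108\ell)$.
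\end{proof}

\subsection{The chain and the plants}
We build a chain with one vertex per letter, and count time from the beginning of a block. From a \emph{start mode}, the chain enters one of four branches with equal probabilities. Branch $0$ runs the automaton for good blocks. In branch $j\in\{1,2,3\}$, the mode stores only the flag of the last letter and those of its symbols that belong to $H_j$.

At time $\ell+1$, branch $j\ge1$ is in a mode with a raised flag, called a \emph{betting mode}. The modes visited in the block have then revealed $j$ and $H_j$, and nothing else. At time $\ell+2$ the chain is in a \emph{closing mode}. This mode stores $\sigma_j$ in branch $j\ge1$, and stores $c$, $\sigma$ and $\bad$ in branch $0$. The chain has polynomial size.

Take an integer $q\ge12$ with $2^q\ge8\Lambda$, and put $a=1-2^{-12q}$. Then
\begin{gather}
a^{2\Lambda+6}\ge1-2^{-11q},\label{eq:yes}\\
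a^{2\ell}\big(1-2^{-11}\ell^{-2}\big)\le1-2^{1-9q}\quad(\ell\ge1).\label{eq:no}
\end{gather}
The first bound is Bernoulli's inequality. For \eqref{eq:no}, use the second factor if $\ell\le2^{4q}$, and use $a^{2\ell}\le\exp(-2^{1-8q})\le1-2^{-8q}$ otherwise.

\begin{theorem}\label{th:expspace}
The cost problem for scalar systems with $\max_i|A_i|<1$ is EXPSPACE-complete.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{th:upper}. For hardness, let $x_0=1$, $A_i=a$ and $R_i=1$. Let $B_i=1$ in betting modes and $B_i=0$ elsewhere. The state weight is zero except in closing modes. There it is $1+\sigma_j$ in branch $j\ge1$, and $1-\bad+\sum_j(1-\sigma_j)/4$ in branch $0$. Closing modes lead to an absorbing mode, so only the first block matters.

Inputs outside betting modes only add cost, so we set them to zero. Write the input in branch $j$ as $-a^{\ell+2}(\frac12+y_j)$, where $y_j$ is a function of $H_j$. That branch costs $a^{2\ell+4}[(\frac12+y_j)^2+(1+\sigma_j)(\frac12-y_j)^2]$. Averaging over the branches shows that $J(u,w)$ equals
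\[
\frac{a^{2\ell+4}}4\Big[\frac{13}4-\bad+\sum_j\big((2+\sigma_j)y_j^2-\sigma_jy_j\big)\Big].
\]
An unending block costs nothing.

If $\omega\in L$, then Lemma~\ref{lem:block}(i), \eqref{eq:words} and \eqref{eq:yes} give $\J\ge\frac{13}{16}(1-2^{-11q})$. If $\omega\notin L$, the bets \eqref{eq:bets} make the bracket at most
\[
\tfrac{13}4-\tfrac1{432\ell^2}\le\tfrac{13}4\big(1-2^{-11}\ell^{-2}\big).
\]
Then $\J\le\frac{13}{16}(1-2^{1-9q})$ by \eqref{eq:no}. Since $q$ can be polynomial in $|\omega|$, the two cases are separated by a gap of polynomial bit length.
\end{proof}

A second state variable lets us repeat the bets and amplify the gap.

\begin{theorem}\label{th:planar}
Fix $0<\gamma<1$. Consider single-input systems with $x_k\in\mathbb{R}^2$ whose matrices $A_i$ are upper triangular with diagonal entries in $[0,1)$. Both of the following tasks are EXPSPACE-hard:
\begin{enumerate}
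\item approximating $\J$ within a factor $2^{s^\gamma}$;
\item computing, within absolute error $1$, the input $u_0$ of some controller with worst-case cost at most $2^{s^\gamma}\J$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the closing modes return to the start mode. Put $R_i=1$. Let $Q_i=\mathrm{diag}(1,0)$ in the start mode and $B_i=(0,1)^T$ in betting modes, both being zero elsewhere. Let $A_i=\mathrm{diag}(a,0)$, except in closing modes, where
\[
A_i=\begin{bmatrix}a&\sigma_j\\0&0\end{bmatrix}
\quad\text{or}\quad
A_i=(1-\bad)\begin{bmatrix}a&0\\0&0\end{bmatrix}
\]
in branch $j\ge1$ and branch $0$, respectively.

Suppose a block starts at the state $(x,0)$. In branch $j\ge1$, with betting input $u$, the next block starts at $(a^{\ell+3}x+\sigma_ju,0)$. Let $\J'$ be the optimal cost from the start mode and the state $(1,0)$.

If $\omega\in L$, draw the blocks independently from the law of Lemma~\ref{lem:block}(i). Each sign $\sigma_j$ is then fair given everything the controller has seen when it bets. For any controller of finite mean cost, each block therefore multiplies $\E x^2$ by at least $a^{2\Lambda+6}$. Summing over the visits to the start mode gives $\J'\ge2^{11q}$.

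If $\omega\notin L$, use $u=-a^{\ell+3}y_jx$ in betting modes, with $y_j$ from \eqref{eq:bets}, and $u=0$ elsewhere. A block costs at most $2x^2$. For every fixed word, a finite block multiplies $\E x^2$ by
\[
\frac{a^{2\ell+6}}4\Big[1-\bad+\sum_j(1-\sigma_jy_j)^2\Big]
\le a^{2\ell}\Big(1-\frac{11}{5184\ell^2}\Big).
\]
By \eqref{eq:no}, $\J'\le2^{9q}$.

Now prepend an initial mode leading to the start mode, with $A=\mathrm{diag}(a,0)$, $B=(2^{-5q},0)^T$, $Q=0$ and $R=1$. Take $x_0=(1/a,0)$. For $u_0=-2^{5q}t$, the infimum of the worst-case cost over the later inputs is
\[
2^{10q}t^2+(1-t)^2\J'.
\]
Hence $\J=(2^{-10q}+1/\J')^{-1}$. This is at most $2^{9q}$ if $\omega\notin L$, and lies in $[2^{10q-1},2^{10q}]$ if $\omega\in L$. An approximation within a factor $2^{q/3}$ separates these cases. A controller within that factor of optimal has $t^2\le2^{-2q/3}$ in the first case and $(1-t)^2\le2^{-2q/3}$ in the second, so $u_0$ separates them too. Finally $s\le q\cdot\mathrm{poly}(|\omega|)$, so a polynomially large $q$ gives $s^\gamma\le q/3$.
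\end{proof}

\section{LOSSY CHANNELS}\label{sec:time}
The preceding reductions use an exponentially long effective horizon. In a lossy channel system, only $O(d)$ time steps affect the first $d$ digits of the cost. We therefore need a short test for a long computation.

Let $M$ be a deterministic one-tape machine that never moves left of cell $0$, and accepts by halting with a designated symbol there. Put $\chi_m=1$ if $M$ accepts $1^m$ in fewer than $2^m$ steps, and $\chi_m=0$ otherwise. We will write the whole sequence $(\chi_m)_{m\ge1}$ into one optimal cost.

\subsection{A consistency test}\label{sec:test}
Fix $m$, and let $\Sigma$ be the alphabet of cell contents, including head and state. Put $h_*=(m+1)(2^m-1)$ and $D=6|\Sigma|m^2$. Let $\mathbb{F}\supset\Sigma$ be the field of size $2^n$, where $n=2\cdot3^j$ is least such that $2^n\ge2Dh_*$. It is defined by the irreducible polynomial $\zeta^n+\zeta^{n/2}+1$.

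Index $2^m$ cells by $\{0,1\}^m$. Adding or subtracting one modulo $2^m$ is given by polynomial maps $z\mapsto z^\pm$ of degree at most $m$:
\[
z^+_j=z_j+\prod_{l<j}z_l,\qquad z^-_j=z_j+\prod_{l<j}(1+z_l).
\]
The local update rule of $M$ extends to a polynomial $\varphi:\mathbb{F}^3\to\mathbb{F}$ of degree at most $3|\Sigma|$.

Let $F_0$ be the multilinear extension of the initial tape. It can be evaluated in polynomial time, since only $m$ cells are not blank. One step of $M$ is the operation
\[
F(z)\mapsto\varphi(F(z^-),F(z),F(z^+)),
\]
which we follow by the $m$ operations
\[
F\mapsto(1+z_j)F|_{z_j=0}+z_jF|_{z_j=1},\qquad j=1,\dots,m.
\]
These restore multilinearity without changing the values on $\{0,1\}^m$ or raising the degree. Simulating $2^m-1$ steps gives polynomials $F_0,\dots,F_{h_*}$ of degree at most $D/2$. The value $F_{h_*}(0)$ is the accepting symbol if and only if $\chi_m=1$.

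A \emph{node} is a pair $\nu=(h,z)$ with height $1\le h\le h_*$ and $z\in\mathbb{F}^m$. We encode nodes by strings of a fixed length $\ell$. The value $F_h(z)$ is an explicit function of the values of $F_{h-1}$ at three points, possibly repeated. Let $\Gamma_\nu:\mathbb{F}\to\mathbb{F}^m$ be the curve of degree at most two that passes through these points at three fixed parameters.

A \emph{label} is a univariate polynomial $G$ of degree at most $D$. Let $\val_\nu(G)$ be the result of applying the explicit function to the values of $G$ at the three parameters. The \emph{true label} is $G_\nu=F_{h-1}\circ\Gamma_\nu$, so $\val_\nu(G_\nu)=F_h(z)$. For $h\ge2$ and $\zeta\in\mathbb{F}$, put $\nu_\zeta=(h-1,\Gamma_\nu(\zeta))$. Then
\begin{equation}\label{eq:edge}
G_\nu(\zeta)=\val_{\nu_\zeta}(G_{\nu_\zeta}).
\end{equation}

A label $G$ is \emph{inadmissible} for $\nu$ if $h=1$ and $G\ne G_\nu$, or if $\nu=(h_*,0)$ and $\val_\nu(G)$ is not the accepting symbol. If a string $\nu$ encodes no node, all labels are admissible and $G_\nu=0$.

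For $\nu\in\{0,1\}^\ell$, a label $G$, and $\xi=(\sigma,\bar\nu,\zeta)\in\{\pm1\}\times\{0,1\}^\ell\times\mathbb{F}$, define the \emph{message}
\[
Y=\begin{cases}
(\bar\nu,\zeta,G(\zeta))&\text{if }\sigma=1,\ \nu=\bar\nu,\\
(\bar\nu,\zeta,\val_\nu(G))&\text{if }\sigma=-1,\ \nu=\bar\nu_\zeta,\\
\bot&\text{otherwise.}
\end{cases}
\]
The first two cases require $\bar\nu$ to be a node of height at least two. Messages are encoded with a fixed length. Both $Y$ and admissibility are computable in time $\mathrm{poly}(|M|,m)$. Put $\varrho=2^{-\ell-n-1}$.

\begin{lemma}\label{lem:test}
(i) If $\nu,\xi$ are independent and uniform and $G=G_\nu$, then $Y$ is independent of $\sigma$. If $\chi_m=1$, all true labels are admissible.

(ii) Let $\chi_m=0$, and let $\nu,G,\xi,Y',\sigma'$ be random variables. Suppose that each of the following is at most $\Delta$:
\begin{itemize}
\item the probability of \emph{failure}, meaning that $G$ is inadmissible or $(Y',\sigma')\ne(Y,\sigma)$;
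\item $|\Pr(\nu=\bar\nu)-2^{-\ell}|$, for every $\bar\nu$;
\item $|\Pr(E,\xi=\bar\xi)-\varrho\Pr(E)|$, for every $\bar\xi$ and every event $E$ determined by $(\nu,G)$;
\item $|\E(\sigma'\mathbf{1}_E)|$, for every event $E$ determined by $Y'$.
\end{itemize}
Then $\Delta\ge2^{-3\ell-n-5}$.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:edge}, each possible message other than $\bot$ occurs with probability $2^{-\ell}\varrho$ jointly with either sign. Hence $\bot$ also occurs equally often with both signs. Admissibility is immediate.

(ii) Let $e_h$ be the maximum of $\Pr(\nu=\bar\nu,G\ne G_{\bar\nu})$ over nodes $\bar\nu$ of height $h$. Then $e_1\le\Delta$. The true label at $(h_*,0)$ is inadmissible, so $e_{h_*}\ge2^{-\ell}-2\Delta$.

Fix $\bar\nu$ of height $h\ge2$ and $\zeta\in\mathbb{F}$. Let $E$ be the event that $Y'=(\bar\nu,\zeta,y)$ for some $y\ne G_{\bar\nu}(\zeta)$. The first and third hypotheses, with \eqref{eq:edge}, give
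\begin{align*}
\Pr(E,\sigma'=1)&\ge\varrho\Pr\big(\nu=\bar\nu,G(\zeta)\ne G_{\bar\nu}(\zeta)\big)-2\Delta,\\
\Pr(E,\sigma'=-1)&\le\varrho e_{h-1}+2\Delta .
\end{align*}
The left sides differ by at most $\Delta$. Two distinct labels agree on at most a fraction $1/(2h_*)$ of $\mathbb{F}$. Averaging over $\zeta$ therefore gives
\[
\big(1-\tfrac1{2h_*}\big)e_h\le e_{h-1}+5\Delta/\varrho .
\]
Since $(1-\frac1{2h_*})^{h_*}\ge\frac12$, we get $e_{h_*}\le10h_*\Delta/\varrho$. Thus $2^{-\ell}\le12h_*\Delta/\varrho$, and $h_*\le2^\ell$ finishes the proof.
\end{proof}

\subsection{A prediction game}
We next run these tests for all $m$ along one binary word. Let $U$ be a deterministic one-tape machine, started on a blank tape, that receives four bits at each step, named \emph{coin}, \emph{guess}, \emph{message} and \emph{sign}. It works in phases $m=1,2,\dots$.

In the first step of phase $m$, it reads a message bit called the \emph{claim}. It then reads, in this order, $\nu$ from coin bits, $G$ from guess bits, $\xi$ from coin bits, $Y'$ from message bits, and $\sigma'$ from a sign bit. It ignores all other bits. If the claim is $1$ and failure occurs, $U$ has no further move. Otherwise it proceeds to the next phase.

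We construct $U$ from $M$ in polynomial time. By the usual oblivious simulation \cite{ab} and idle loops, the reading times and the duration of a completed phase depend only on $m$. We also arrange that this duration lies between $m^{K_1}$ and $\mathrm{poly}(|M|)m^{K_1}$, for an absolute constant $K_1$. Let $i_m$ be the first step of phase $m$.

Cut a binary word into \emph{frames} of $p=O(\log|U|)$ bits. A frame holds a coin, a guess, a message and a sign bit, in this order, followed by an upper cell symbol, a lower cell symbol and an end flag. The flags group the frames into \emph{sweeps}. A sweep is \emph{valid} if it passes two checks:
\begin{enumerate}
\item its upper row is the previous lower row followed by a blank, where the row preceding the first sweep is the one-cell initial configuration of $U$;
\item its lower row results from its upper row by a move of $U$ on the four bits of its first frame.
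\end{enumerate}
If the first $i$ sweeps are valid, they occupy exactly $t_i=p\,i(i+3)/2$ bits. Put $\tau_m=t_{i_m}$. The bounds on the durations give an integer $K=\mathrm{poly}(|M|)$ with $\tau_{m+1}\le K\tau_m$.

Read rows as integers in a base in which all symbols are nonzero digits. For a prefix $v$ that ends a sweep, let $\mathrm{err}(v)$ be the number of violations of the second check, plus the sum of the squared differences of the rows compared in the first. This integer is zero if all sweeps of $v$ are valid, and at least one otherwise. Define
\begin{align*}
f_0(w)&=\textstyle\sum_t\alpha^t\big(1-\mathrm{err}(w_{<t})\big),\\
f_1(w)&=\textstyle\sum'_t\beta^t\big(1-\mathrm{err}(w_{<t})\big).
\end{align*}
The first sum is over the $t$ for which $w_{<t}$ ends a sweep. The second is restricted to sweeps showing a move in which $U$ reads a claim equal to $1$.

Let $\mathcal{T}$ be the set of positions $t\ge1$ of coin and sign bits, and let $\sigma_t=2w_t-1$. We will also need
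\begin{equation}\label{eq:f}
f(w)=f_0(w)+f_1(w)-\tfrac{21}{4418}\textstyle\sum_{t\in\mathcal{T}}\alpha^t\sigma_t .
\end{equation}

These series have linear representations of polynomial size. Indeed, a finite automaton performs the second check, and maintains the integers of the two current rows and the previous lower row by affine updates. The quantity $\mathrm{err}$ increases by quadratic polynomials in these three integers. Form the vector of $\mathrm{err}$ and of their monomials of degree at most two, and place it in a slot indexed by the automaton state. Each letter acts linearly on the result. The last series in \eqref{eq:f} needs only an automaton.

Multiply the matrices of these representations by $\alpha$ or $\beta$, and take their direct sum. For a sufficiently small rational $\alpha\le1/8$ of polynomial bit length, and
\[
\beta=(c_0\alpha/8)^K,\qquad c_0=1/6627,
\]
we obtain
\begin{equation}\label{eq:rep}
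f(w)=\sum_{t\ge0}\iota^TL_{w_0}\cdots L_{w_{t-1}}o .
\end{equation}
All data in \eqref{eq:rep} are rational, and $L_0,L_1$ have absolute row sums at most $1/8$. The initial vector $\iota$ is nonnegative, and we normalize it to a probability vector. In particular, all three series converge uniformly.

For $t\in\mathcal{T}$, define the view $H_t$ as follows. At a coin position it is the entire prefix $w_{<t}$. At a sign position it consists of the message bits of $w_{<t}$. A \emph{predictor} $y$ is a family of real functions $y_t(H_t)$. Set
\begin{gather*}
\psi(\sigma,y)=\tfrac{47+2\sigma}{21}y^2-\tfrac2{47}\sigma y,\\
\Pi(y,w)=f_0(w)+f_1(w)+\sum_{t\in\mathcal{T}}\alpha^t\psi(\sigma_t,y_t).
\end{gather*}

\begin{lemma}\label{lem:game}
With $S=\sum_{i\ge1}\alpha^{t_i}$,
\[
\min_y\sup_w\Pi(y,w)=S+\sum_{m\ge1}\chi_m\beta^{\tau_m}.
\]
\end{lemma}
\begin{proof}
For the lower bound, generate a word with all sweeps valid as follows. All coin bits and all ignored sign bits are independent and fair. Ignored guess and message bits are zero. In phase $m$, the claim is $\chi_m$, the label is true, and $(Y',\sigma')=(Y,\sigma)$. By Lemma~\ref{lem:test}(i), $U$ never stops. So $f_0=S$ and $f_1=\sum_m\chi_m\beta^{\tau_m}$.

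Every coin bit is independent of the preceding bits. By the same lemma and the independence of the tests, every sign bit is independent of the sequence of message bits. Thus $\E\psi(\sigma_t,y_t)\ge0$ for every predictor, which proves the lower bound.

For the upper bound, take any law $\mu$ on words. Put $g_t=\E(\sigma_t\mid H_t)$ and $y_t=g_t/141$. Since $\psi(\sigma,y)\le3y^2-\frac2{47}\sigma y$, we have $\E\psi(\sigma_t,y_t)\le-c_0\E g_t^2$.

For every word, valid or not, read the data of phase $m$ from the fixed positions that they occupy in valid words. Let $C_m$ be the event that its claim is $1$. A term of $f_0$ or $f_1$ is positive only if all sweeps so far are valid. Therefore $f_0\le S$ and $f_1\le\sum_m\beta^{\tau_m}\mathbf{1}_{C_m}$. It follows that
\begin{equation}\label{eq:payoff}
\E\Pi\le S-\mathcal{L}+\sum_m\beta^{\tau_m}\Pr(C_m),
\end{equation}
where $\mathcal{L}=S-\E f_0+c_0\sum_{t\in\mathcal{T}}\alpha^t\E g_t^2\ge0$.

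Fix $m$ with $\chi_m=0$ and $\Pr(C_m)>0$. Put $\tau=\tau_{m+1}$ and
\[
\Delta=\big(\mathcal{L}/(c_0\alpha^\tau\Pr(C_m))\big)^{1/2}.
\]
We check the hypotheses of Lemma~\ref{lem:test}(ii) for the law conditioned on $C_m$. On $C_m$, failure implies that one of the first $i_{m+1}$ sweeps is invalid or unfinished, so that $f_0\le S-\alpha^\tau$. Its conditional probability is thus at most $\min(1,\Delta^2)\le\Delta$.

The claim belongs to every later view, so conditioning on $C_m$ does not change the later $g_t$. At the positions of $\nu,\xi,\sigma'$ we have $t<\tau$, and Cauchy--Schwarz gives $\E(|g_t|\mid C_m)\le\Delta$. For every event $E$ determined by $H_t$, we conclude that
\[
\big|\Pr(E,\sigma_t=\pm1\mid C_m)-\tfrac12\Pr(E\mid C_m)\big|\le\Delta/2 .
\]
This gives the fourth hypothesis. Applying it successively to the bits of $\nu$, or of $\xi$, gives the second and third, because the errors sum to at most $\Delta/2+\Delta/4+\cdots$.

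The test reads $2\ell+n+2$ coin and sign bits in distinct frames, so $\tau\ge3\ell+n+5$. Lemma~\ref{lem:test}(ii) now gives $\Delta\ge2^{-\tau}$, that is, $\Pr(C_m)\le\mathcal{L}(4/\alpha)^\tau/c_0$. Since $\beta^{\tau_m}\le(c_0\alpha/8)^\tau$,
\[
\beta^{\tau_m}\Pr(C_m)\le2^{-\tau_{m+1}}\mathcal{L}.
\]
The terms of \eqref{eq:payoff} with $\chi_m=0$ therefore sum to at most $\mathcal{L}$, and $\E\Pi\le S+\sum_m\chi_m\beta^{\tau_m}$.

Finally, predictors with values in $[-1,1]$ form a compact convex set in the product topology, and so do laws on words in the weak topology. The function $\E_\mu\Pi$ is continuous, convex in $y$ and affine in $\mu$. By the minimax theorem \cite{sion}, one predictor achieves the bound for all words.
\end{proof}

\subsection{Realization by a channel}
\begin{lemma}\label{lem:channel}
From $M$ one can construct, in polynomial time, a lossy channel system and rationals $r_0$ and $r_1>0$ such that an optimal controller exists and
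\begin{equation}\label{eq:value}
\J=r_0+r_1\Big(S+\sum_{m\ge1}\chi_m\beta^{\tau_m}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The mode \emph{off} is absorbing and does not deliver. Its optimal cost-to-go is $\frac43x^2$. The mode \emph{last} delivers and leads to off. Its optimal cost-to-go is
\[
x^2+\min_u\big[u^2+\tfrac43(x/2+u)^2\big]=\tfrac87x^2.
\]
We may assume that the controller acts optimally in these modes, and uses $u=0$ in all modes that do not deliver. Doing so increases the cost for no word.

We first allow a random initial mode, which selects one of three branches. Modes do not deliver unless stated otherwise.

Two branches are \emph{observers}, one for coin positions and one for sign positions. An ordinary observer mode at time $t$ stores $t\bmod p$. It also stores $w_{t-1}$, always for the coin observer, and only if this is a message bit for the sign observer. From an ordinary mode, the chain moves to the next ordinary mode with probability $4\alpha$. If the new time is one of the observer's positions in $\mathcal{T}$, it moves to a delivering copy of that mode with a further probability $4\alpha$. Otherwise it goes to off. A delivering copy at time $t$ leads to off if $\sigma_t=1$, and to last if $\sigma_t=-1$.

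That copy is reached with probability $(4\alpha)^t$ and state $x=2^{-t}$, and the controller then knows exactly $H_t$. Write the next state as $(\frac{21}{94}-y_t)x$. The cost-to-go divided by $x^2$ is
\begin{multline*}
1+\big(\tfrac{13}{47}+y_t\big)^2+\tfrac{26+2\sigma_t}{21}\big(\tfrac{21}{94}-y_t\big)^2\\
=\tfrac{107}{94}+\tfrac{21}{4418}\sigma_t+\psi(\sigma_t,y_t).
\end{multline*}
Up to a rational constant, the costs of the two observers thus add up to $\sum_{t\in\mathcal{T}}\alpha^t[\frac{21}{4418}\sigma_t+\psi(\sigma_t,y_t)]$.

The third branch realizes \eqref{eq:rep}. Put $\bar o=\max(1,\|o\|_\infty)$. The branch has modes $(i,e)$ with $e=\pm1$, and a neutral mode. It starts in $(i,1)$ with probability $\iota_i$. Under the letter $v$, the mode $(i,e)$ leads
\begin{itemize}
\item to $(j,e\,\mathrm{sgn}\,L_v(i,j))$ with probability $4|L_v(i,j)|$;
\item to the neutral mode with the probability that completes these to $1/2$;
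\item to last with probability $(1-eo_i/\bar o)/4$;
\item to off otherwise.
\end{itemize}
The neutral mode leads to itself, last and off with probabilities $\frac12,\frac14,\frac14$.

At time $t$, the differences $\Pr(i,1)-\Pr(i,-1)$ form the vector $4^t\iota^TL_{w_0}\cdots L_{w_{t-1}}$. So last is entered at time $t+1$ with probability
\[
\tfrac14\big(2^{-t}-4^t\iota^TL_{w_0}\cdots L_{w_{t-1}}o/\bar o\big).
\]
Entering it saves $\frac4{21}4^{-t-1}$ from the uncontrolled cost $4/3$. This branch therefore costs a rational constant plus $f(w)/(84\bar o)$.

Select the observers and the third branch with probabilities proportional to $1$, $1$ and $84\bar o$. By \eqref{eq:f}, the total cost is a rational constant plus $\Pi(y,w)/(84\bar o+2)$. Finally, prepend a fixed initial mode that makes this selection. This replaces a cost $J$ by $1+J/4$, and Lemma~\ref{lem:game} gives \eqref{eq:value}.
\end{proof}

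\begin{theorem}\label{th:exptime}
The cost problem is EXPTIME-complete for lossy channel systems, and for scalar systems with $\max_i|A_i|\le1/2$.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{th:upper}. Let $L\in\mathrm{EXPTIME}$ and let $\omega$ be an input. Choose $m_0=\mathrm{poly}(|\omega|)$ sufficiently large. Let $M$ reject $1^m$ unless $m=m_0$, and in that case decide whether $\omega\in L$, in fewer than $2^{m_0}$ steps. By \eqref{eq:value}, $\J=r_0+r_1S$ if $\omega\notin L$, and $\J$ is larger by $r_1\beta^{\tau_{m_0}}$ if $\omega\in L$. This gap has polynomial bit length. Polynomially many terms of $S$ suffice to place a rational threshold in its middle half.
\end{proof}

\begin{theorem}\label{th:fixed}
There are a fixed lossy channel system with rational TPMs and a constant $\gamma>0$ such that no algorithm, given $d$, computes $\J$ within $2^{-d}$ in time $O(2^{d^\gamma})$. The optimal first input of this system is unique and has the same property.
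\end{theorem}
\begin{proof}
By the time hierarchy theorem \cite{ab}, some binary language $L$ is decidable in time $O(2^{2^j})$ on inputs of length $j$, but not in time $O(2^{2^{j-1}})$. Associate with $\omega$ of length $j$ the integer $m$ with binary expansion $1\omega00$, so that $2^{j+2}\le m<2^{j+3}$. Let $M$, on input $1^m$, recover $\omega$ and decide whether $\omega\in L$. On one tape this takes $\mathrm{poly}(m)+O(2^{2^{j+1}})$ steps. Hence $\chi_m$ tells whether $\omega\in L$ for all but finitely many $\omega$.

Let $\J'$ be the cost \eqref{eq:value} for this $M$. The number $S$ is computable in polynomial time, $\beta<1/4$, and the integers $\tau_m$ are strictly increasing, polynomially bounded and computable in polynomial time. So $\chi_1,\dots,\chi_m$ can be read off successively from $\mathrm{poly}(m)$ digits of $\J'$. For small enough $\gamma$, an algorithm for $\J'$ with time $O(2^{d^\gamma})$ would decide $L$ in time $O(2^{\sqrt m})\subseteq O(2^{2^{j-1}})$, a contradiction.

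Now prepend a delivering mode. Minimizing $1+u_0^2+(\frac12+u_0)^2\J'$ gives
\[
u_0=-\frac{\J'}{2(1+\J')},\qquad \J=1+\frac{\J'}{4(1+\J')}.
\]
Since $1\le\J'\le4/3$, either number determines $\J'$ with the loss of a bounded number of digits.
\end{proof}

A real number defined by finitely many polynomial equations and inequalities with rational coefficients, with or without quantifiers, is algebraic. It is therefore computable in polynomial time. Consequently, no finite system of CAREs or linear matrix inequalities with rational coefficients, however large, defines the cost or the first input in Theorem~\ref{th:fixed}.

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}
For a lossy channel system, $\J$ lies between two quantities that are easy to compute. The lower one is the largest of the costs obtained from the vertex CAREs. The upper one is the cost when $\lambda(k)$ may react to the mode. It is given by
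\[
X_i=1+\frac{Y_i}{4(1+B_iY_i)},\qquad Y_i=\max_v\sum_jP_v(i,j)X_j .
\]
This recursion is a contraction with factor $1/4$ on nonnegative vectors, so it yields $d$ digits in polynomial time. The same holds for each single vertex.

Both bounds can be strict with five modes. Take the modes $1,2,3$, last and off, the latter two as in Lemma~\ref{lem:channel}. Only last delivers, and $\theta_0=1$. The first three rows of $P_0$ and $P_1$ are, respectively,
\[
\begin{bmatrix}0&\frac23&\frac13&0&0\\0&0&0&1&0\\0&0&0&0&1\end{bmatrix},\qquad
\begin{bmatrix}0&0&0&1&0\\0&0&0&0&1\\0&0&0&1&0\end{bmatrix}.
\]
One controller is optimal for all words. A delivery at time $1$ saves $1/21$ from the uncontrolled cost $4/3$, and a delivery at time $2$ saves $1/84$.

The constant words therefore cost $\frac43-\frac1{126}$ and $\frac43-\frac1{21}$. The worst words begin with $01$, and give $\J=\frac43-\frac1{252}$. A sequence that reacts to the mode prevents every delivery and costs $\frac43$. All vertex CARE gains have $|A_i+B_iK_i|\le1/2$, so they are stabilizing. Thus the vertex formula of \cite[Theorem~1]{source} fails in this example, whether or not $\lambda(k)$ may react to the mode.

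\section{CONCLUSIONS}\label{sec:conclusions}
For deterministic unmeasured TPM sequences, computing the optimal infinite-horizon cost is EXPSPACE-complete for scalar systems with stable modes, and EXPTIME-complete for lossy channel systems. In dimension two, even coarse approximation is EXPSPACE-hard. These are worst-case results for specially built chains, and they leave room for efficient methods under additional structure. We have not proved a matching upper bound for Theorem~\ref{th:planar}. The proof of Theorem~\ref{th:upper} needs a pathwise bound on the Riccati responses, which we have only in the scalar case.

\end{document}
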